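# The Time and Space of Gradual Tensor Shape Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hattori, Kobayashi and Sato proved the gradual guarantee for a refinement type system that checks tensor shapes by inserted assertions. That guarantee ignores cost: one annotation can turn a constant-space loop into one that uses linear space and quadratic time. We strengthen it with time and space bounds. We assume first-order primitives and deterministic implementations that treat constants as indivisible values of unit size. If inputs can be read again, every program can be checked within a constant factor of the space of the unchecked program, with polynomial slowdown. Constant-factor time and space are attainable together, for all programs over a set of predicates, exactly when these predicates have finite co-matching index under every split of their variables. Otherwise, checking some loop of $n$ iterations needs a time–space product of $n^{2-o(1)}$. The characterization allows arbitrary tests on boundedly many constants. For a positive fragment of shape predicates on tensors of bounded rank, the tests reduce to Gaussian elimination.

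## 1 Introduction

**Dynamic Shape Checks and Their Cost.** The type system of GraTen [9] describes tensor shapes by dependent refinement types and inserts assertions where static checking is inconclusive. Its main theorem is the gradual guarantee [14]: a program with more precise annotations either fails an assertion or behaves like the less precise one.

Two programs with the same behavior can have very different costs. In the following loop, `t` is a tensor of shape $[1]$.

```
let rec loop (i : int) (f : tensor -> int) =
  if i > n then 0 else
  let _ = f t in
  loop (i + 1)
    ((f : {y : tensor | broadcastable([i], y.shape)} -> int)
        : tensor -> int)
```

Without the refinement, the loop takes linear time and constant space. With it, no assertion fails, but each iteration wraps `f` in another check. The loop then takes $\Theta(n^2)$ time and $\Theta(n)$ space.

For non-dependent types the remedy is to merge checks and remove duplicates [10, 7]. This does not suffice here, because the checks mention different values of `i`. Greenberg [8] also drops a check when another one implies it, but he obtains no general bound for dependent contracts. In our example, none of the checks for $i=2,3,\ldots$ implies another.

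**Overview of Our Approach.** We keep the type system and the translation of [9], and change how translated programs are run. We compare a program with its *skeleton*, which is the program with all checks removed. Let $T$ and $S$ be the time and space of the skeleton on a given input. All results assume first-order primitives and use the cost model of Section 2.3. In that model constants are indivisible, and a test on boundedly many constants takes one step.

*Replay.* An assertion failure can be traced back along a chain of checks of bounded length. By rerunning the program once for each candidate chain, we check any program in space $O(S)$ and time polynomial in $T$. The predicates are unrestricted, but inputs are read repeatedly.

*Pruning.* In the example, the checks for $i=2$ and $i=3$ *together* imply all the others. The co-matching index of a predicate is the largest number of its instances of which none follows from the rest. When it is finite, one pass in time $O(T)$ and space $O(S)$ suffices.

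*Lower bounds.* When the index is infinite, a loop like the one above decides element distinctness. Checking it in one pass needs linear space. With any number of passes, the product of time and space is nearly quadratic.

Our contributions are the following. (i) A gradual guarantee with constant-factor space for all predicates, and also constant-factor time for predicates of finite index (Section 3). (ii) A converse showing that finite index is the exact condition on a set of predicates (Section 4). (iii) An effective pruning procedure for a fragment of the GraTen predicates at bounded rank, with examples showing that none of its restrictions can simply be dropped (Section 5).

## 2 A Cost Model for the Gradually-Typed Language

We recall the language in Section 2.1, give a machine for it in Section 2.2, and define implementations in Section 2.3.

### 2.1 Source and Target Languages

The source language of [9] is call-by-value, with the following terms and types.

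$$
\begin{aligned}
M &::= c \mid x \mid \lambda x{:}\tau.M \mid \mathsf{fix}(f{:}\tau,x,M) \mid M\,x \mid (M:\tau)\\
&\quad\mid \mathsf{let}\ x=M_1\ \mathsf{in}\ M_2 \mid \mathsf{if}\ x\ \mathsf{then}\ M_1\ \mathsf{else}\ M_2\\
\tau &::= \{x:B\mid\varphi\} \mid x{:}\tau_1\to\tau_2
\end{aligned}
$$

Predicates $\varphi$ mention only variables of base type, and a closed predicate is either true or false. The precision relation $M_1\sqsubseteq M_2$ holds when the two terms differ only in their refinements, and each refinement in $M_1$ implies the corresponding one in $M_2$.

The judgment $\vdash M\leadsto N:\tau$ translates $M$ to a simply typed term $N$ that may contain $\mathbf{assert}(\varphi);N'$. A false assertion reduces to $\mathsf{error}$. We need only the form of the translation. It inserts terms $[\![\kappa]\!]$, where $\kappa$ ranges over *casts*:

$$
\begin{aligned}
\kappa &::= \{x:B\mid\varphi\} \mid x{:}\kappa_1\to\kappa_2,\\
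[\![\{x:B\mid\varphi\}]\!] &= \lambda x.\,\mathbf{assert}(\varphi);x,\\
[\![x{:}\kappa_1\to\kappa_2]\!] &= \lambda f.\lambda x.\ \mathsf{let}\ y=[\![\kappa_1]\!]\,x\ \mathsf{in}\ \mathsf{let}\ z=f\,y\ \mathsf{in}\ [\![\kappa_2]\!]\,z .
\end{aligned}
$$

An application $M\,x$ becomes $\mathsf{let}\ y=[\![\kappa]\!]\,x\ \mathsf{in}\ N\,y$, with $y$ fresh. Subsumption replaces $N$ by $E_\kappa[N]$, where $E_\kappa=(\mathsf{let}\ z=\square\ \mathsf{in}\ [\![\kappa]\!]\,z)$. Annotations are dropped and the other constructs are kept.

A cast between base types is allowed when the two refinements are jointly satisfiable in their context, and it may always assert the target refinement. Casts between function types are contravariant in the argument.

We assume that primitives are first-order and curried: $\mathsf{ev}(c,c')$ takes a base constant $c'$ and returns a constant. It is defined when $c'$ meets the argument constraint of $c$. Some primitives of type $\mathsf{int}\to B$ are *input primitives*, such as a function loading the $i$-th batch. An *input* interprets them by total functions. The *outcome* of a program on an input is a base constant, a function (all functions count as one outcome), $\mathsf{error}$, divergence, or being stuck.

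In these terms, type safety and the gradual guarantee read as follows.

**Theorem 1 (Hattori, Kobayashi and Sato [9]).** *Assume that $\vdash c\,v:\tau$ implies that $\mathsf{ev}(c,v)$ is defined and has type $\tau$. Let $M_1\sqsubseteq M_2$ and $\vdash M_1\leadsto N_1:\tau_1$. Then $N_1$ does not get stuck. Moreover, $\vdash M_2\leadsto N_2:\tau_2$ for some $N_2,\tau_2$ such that, on every input, either $N_1$ ends in $\mathsf{error}$ or $N_1$ and $N_2$ have the same outcome.*

*Remark.* We read this theorem with the rules used in its proof in the full version of [9], where every annotation, branch, and body of a let or fix carries a cast. Some such reading is needed. Otherwise $(\lambda x{:}\{x:\mathsf{int}\mid\mathsf{false}\}.0:\{x:\mathsf{int}\mid\mathsf{false}\}\to\mathit{ty}(0))$ is typable, but ceases to be when the second $\mathsf{false}$ is weakened to $\mathsf{true}$. Our cost bounds hold for all derivations and do not depend on Theorem 1.

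### 2.2 The Ledger Machine

We present a translated term as a *labeled term* $P$, in which each subterm carries the possibly empty list $\tilde\kappa$ of casts applied to it.

$$
\begin{aligned}
P&::=\langle\tilde\kappa\rangle Q\\
Q&::=c\mid x\mid\lambda x.P\mid\mathsf{fix}(f,x,P)\mid P\,x\mid\mathsf{let}\ x=P_1\ \mathsf{in}\ P_2\mid\mathsf{if}\ x\ \mathsf{then}\ P_1\ \mathsf{else}\ P_2
\end{aligned}
$$

The *skeleton* is obtained by emptying all labels. A *template* is an occurrence of a cast or subcast in a label. An *obligation* is a template with constants substituted for its free variables. A *ledger* $K$ or $L$ is a finite set of obligations.

A machine value $w$ is a base constant or a pair $(u,L)$, where $u$ is a closure or a primitive function. Put $w^\circ=w$ for a base constant and $w^\circ=\bullet$ otherwise, and let the substitution $[\bullet/x]$ be the identity. Ledgers act on values by

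$$
L\cdot(u,L')=(u,L\cup L'),\qquad
L\cdot c=c\quad\text{if }[c/x]\varphi\text{ holds for all }\{x:B\mid\varphi\}\in L.
$$

If one of these predicates is false, $L\cdot c$ *fails*. For a ledger of function obligations, let

$$
\begin{aligned}
\mathrm{dom}(L)&=\{\kappa_1\mid (x{:}\kappa_1\to\kappa_2)\in L\},\\
\mathrm{cod}(L,w)&=\{[w^\circ/x]\kappa_2\mid (x{:}\kappa_1\to\kappa_2)\in L\}.
\end{aligned}
$$

Simple typing ensures that obligations always meet values of the matching type.

A state is $(P,\rho,K,\Sigma)$ or $(w,\Sigma)$. Here $\rho$ is an environment, $K$ holds the obligations on the result of $P$, and $\Sigma$ is a stack of frames. An environment keeps all base variables in scope, but only those function variables that are free in the accompanying term.

For $P=\langle\tilde\kappa\rangle Q$, put $K'=K\cup\tilde\kappa\rho$. The successor of $(P,\rho,K,\Sigma)$ is given by the following rules.

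| Rule | $Q$ | Successor |
|---|---|---|
| R1 | $c$, $x$, $\lambda x.P_1$, $\mathsf{fix}(f,x,P_1)$ | $(K'\cdot\mathrm{val}(Q,\rho),\Sigma)$ |
| R2 | $\mathsf{let}\ x=P_1\ \mathsf{in}\ P_2$ | $(P_1,\rho,\varnothing,(x.P_2,\rho,K')::\Sigma)$ |
| R3 | $P_1\,x$ | $(P_1,\rho,\varnothing,(\rho(x),K')::\Sigma)$ |
| R4 | $\mathsf{if}\ x\ \mathsf{then}\ P_1\ \mathsf{else}\ P_2$ | $(P_j,\rho,K',\Sigma)$, with $j$ chosen by $\rho(x)$ |

The value $\mathrm{val}(Q,\rho)$ is $\rho(x)$ for a variable and $c$ for a base constant. Otherwise it is the primitive or a new closure, with an empty ledger. The remaining rules are

$$
\begin{aligned}
&\text{R5}&(w,(x.P,\rho,K)::\Sigma)&\to(P,\rho[x\mapsto w],K,\Sigma),\\
&\text{R6}&((u,L),(w,K)::\Sigma)&\to(P',\rho',K\cup\mathrm{cod}(L,w),\Sigma).
\end{aligned}
$$

Rule R6 first computes $w'=\mathrm{dom}(L)\cdot w$. If $u$ is a closure, $P'$ is its body and $\rho'$ extends its environment by $x\mapsto w'$, and also by $f\mapsto(u,\varnothing)$ in the case of $\mathsf{fix}$. If $u$ is a primitive, $P'=\langle\rangle\mathsf{ev}(u,w')$ and $\rho'$ is empty. The machine is stuck if this is undefined.

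A run starts from $(P,\varnothing,\varnothing,[\,])$. It ends at $(w,[\,])$, or with $\mathsf{error}$ when a check fails, or by being stuck. A failing or stuck step counts as the last step.

**Lemma 1 (Adequacy).** *A translated term has the same outcome on the ledger machine as under the reduction of [9].*

The proof is in Appendix A.1.

The *size* of a state is one plus the number of its frames and reachable closures, with a shared closure counted once. Let $T$ be the length of the skeleton's run and $S$ the supremum of the sizes of its states. Both depend on the input and may be infinite. The skeleton's tail calls do not grow the stack and its environments hold no dead functions, so this baseline is safe for space in the sense of [4].

**Lemma 2.** *If $M_1\sqsubseteq M_2$, all translations of $M_1$ and $M_2$ have the same skeleton. Until a check fails, erasing labels and ledgers maps the run of a program step by step to the run of its skeleton.*

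*Proof.* The two terms differ only in annotations, which affect only the labels. In R1–R6, labels and ledgers affect only other ledgers and whether the step fails. ∎

### 2.3 Implementations

To state lower bounds we need a model that is not tied to ledgers. An *implementation* of $N$ is a deterministic random-access machine that has the outcome of $N$ on every input. It has two kinds of cells. A *data cell* holds a constant. A *word cell* holds a natural number bounded by a fixed polynomial in the elapsed time, such as a pointer or a counter. In one step the machine can do one of the following.

- Perform an ordinary operation on word cells.
- Copy a data cell, or load one of finitely many fixed constants.
- Branch on one of finitely many *tests*. A test is any relation of fixed arity on constants, independent of the input.
- Compute $\mathsf{ev}(c,c')$ from two data cells, provided the skeleton makes this call somewhere in its run on the same input.

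The proviso prevents the machine from packing unboundedly many values into one integer. Space is the length of the shortest initial segment of memory containing every cell used. An implementation is *online* if its sequence of primitive calls is a prefix of the skeleton's. Constants in asymptotic notation may depend on the program, but not on the input.

**Lemma 3.** *Consider a variant of the ledger machine that discards obligations, at cost $O(1)$ per step, so that all ledgers have bounded size. Its first $t$ steps can be executed online in time $\Theta(t)$ and space $\Theta(s)$, where $s$ is the largest size of a state reached.*

*Proof.* Store an obligation as a template number and a tuple of constants. A ledger then has bounded size and no pointers, and is stored in place. Frames and closures are records of bounded size. A closure refers only to older closures, so the heap is acyclic. Reference counting therefore frees each record as soon as it becomes unreachable, at constant amortized cost. With a free list, the memory used is proportional to the largest number of live records. ∎

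## 3 Gradual Guarantee with Time and Space Bounds

By Lemma 3, it suffices to keep ledgers small. We give two ways of doing so and then state the strengthened guarantee.

**Replay.** Define the *height* $h(\kappa)$ of a template to be $0$ if all its predicates are $\mathsf{true}$. Otherwise, a base cast has height $1$, and

$$
h(x{:}\kappa_1\to\kappa_2)=
\begin{cases}
1+h(\kappa_2)&\text{if }\kappa_1\text{ is a base cast},\\
1+\max(h(\kappa_1),h(\kappa_2))&\text{otherwise.}
\end{cases}
$$

The height $h$ of a program is the largest height of its templates, or $0$ if there are none.

We give each obligation a *name* recording its history. Number the casts in the labels of the program. The obligation created from cast $\ell$ at step $t$ has the one-entry name $(t,\ell)$. If step $t$ uses R6 on an obligation in $L$ named $\eta$, its domain is named $\eta\,(t,\mathsf{dom})$ and its codomain $\eta\,(t,\mathsf{cod})$. In a fixed run, a name determines its obligation. Keeping names in ledgers does not change outcomes.

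For a candidate name $\eta$, the *$\eta$-machine* discards each new obligation whose name is not a prefix of $\eta$. The exception is a base obligation in $\mathrm{dom}(L)$, which R6 checks at once and never stores. Each ledger of this machine has at most $|\eta|$ elements.

**Lemma 4.** *If an $\eta$-machine fails at step $t$, the ledger machine fails at or before step $t$. If the ledger machine fails at step $t$, so does some $\eta$-machine, where $|\eta|\le h$ and all times in $\eta$ are at most $t$.*

*Proof.* We claim that, as long as the ledger machine has not failed, the state of the $\eta$-machine is obtained from its state by deleting the obligations whose names are not prefixes of $\eta$. This follows by induction on the number of steps. Union, $\mathrm{dom}$ and $\mathrm{cod}$ act on obligations one at a time, and if a derived name is a prefix of $\eta$, so is its parent's name. The $\eta$-machine therefore performs a subset of the checks at each such step. This proves the first statement.

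For the second, choose a base obligation violated at step $t$. If the rule is R1, let $\eta$ be its name. If the rule is R6, let $\eta$ be the name of its parent in $L$. By the claim, the $\eta$-machine reaches step $t$ and performs the violated check.

Consider the templates of the obligations named by the nonempty prefixes of $\eta$. Each contains the violated predicate, so its height is positive. None was derived as a base domain, so their heights strictly decrease. Hence $|\eta|\le h$. ∎

**Pruning.** A *split* $\varphi(\tilde z;\tilde y)$ is a predicate whose variables are divided into two tuples. Following [5], a *co-matching* of order $k$ consists of tuples of constants $\tilde a_1,\ldots,\tilde a_k$ and $\tilde b_1,\ldots,\tilde b_k$ such that

$$\varphi(\tilde a_i;\tilde b_j)\iff i\ne j .$$

The *index* of the split is the supremum of these orders. For example, $z=y$ has index $2$ and $\neg(z=y)$ has infinite index on the integers.

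A *leaf* of a template $\kappa$ is an occurrence of a base cast in $\kappa$. Its predicate determines a split $\varphi(\tilde z;\tilde y)$. Here $\tilde z$ lists the free variables of $\kappa$, and $\tilde y$ lists the base variables bound in $\kappa$ that are in scope in $\varphi$. Thus $\tilde z$ is known when an obligation is stored, and $\tilde y$ arrives later. The *splits of a program* are those given by all leaves of all its templates.

We describe an obligation by its set of *violations*, which are finite sequences:

$$
\begin{aligned}
V(\{x:B\mid\varphi\})&=\{c:B\mid[c/x]\varphi\text{ is false}\},\\
V(x{:}\kappa_1\to\kappa_2)&=\{\mathsf{dom}\;s\mid s\in V(\kappa_1)\}\cup\{a\,s\mid s\in V([a/x]\kappa_2)\}.
\end{aligned}
$$

In the second line, $a$ ranges over the constants of the argument type if that is a base type, and $a=\bullet$ otherwise. Put $V(L)=\bigcup_{\kappa\in L}V(\kappa)$.

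**Lemma 5.** *Replacing ledgers by ledgers with the same violations, at any steps of a run, changes neither its length nor its outcome.*

*Proof.* The check $L\cdot c$ fails exactly when $c\in V(L)$. Also $V(L\cup L')=V(L)\cup V(L')$, and

$$
V(\mathrm{dom}(L))=\{s\mid\mathsf{dom}\;s\in V(L)\},\qquad
V(\mathrm{cod}(L,w))=\{s\mid w^\circ s\in V(L)\}.
$$

Hence two states that agree up to the violations of their ledgers either end in the same way, or have successors that again agree. ∎

**Lemma 6.** *Suppose the indices of the splits at the leaves of a template $\kappa$ have a finite sum $b(\kappa)$. Among any $b(\kappa)+1$ instances of $\kappa$, there is one whose violations are all violations of the others.*

*Proof.* A violation of $[\tilde a/\tilde z]\kappa$ encodes a leaf and a tuple $\tilde b$ for which the leaf's predicate $\varphi(\tilde a;\tilde b)$ is false. The encoding does not depend on $\tilde a$. Suppose each instance $\tilde a_i$ had a violation $(\pi_i,\tilde b_i)$ shared with no other. For a fixed leaf $\pi$, the pairs $(\tilde a_i,\tilde b_i)$ with $\pi_i=\pi$ would form a co-matching. Summing over the leaves would give $b(\kappa)+1\le b(\kappa)$. ∎

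**Gradual Guarantee.** We can now prove the main theorem. It concerns the same translated terms as Theorem 1, so its conclusions are added to those of [9].

**Theorem 2 (Gradual guarantee with time and space bounds).** *Suppose $M_1\sqsubseteq M_2$ and $\vdash M_i\leadsto N_i:\tau_i$ for $i=1,2$. Let $T$ and $S$ be the time and space of their common skeleton, and let $h_i$ be the height of $N_i$.*

1. *Each $N_i$ has an implementation with space $O(S)$ and time $O(T^{h_i+1})$. It uses only the tests needed for ordinary evaluation of predicates, conditionals and primitives.*
2. *If every split of $N_i$ has finite index, then $N_i$ has an online implementation with space $O(S)$ and time $O(T)$.*

*Suppose further that $N_2$ is the term given by Theorem 1. On inputs where $N_1$ does not end in $\mathsf{error}$, these implementations of $N_1$ and $N_2$ have the same outcome and both use space $\Theta(S)$. Those given by (2) take time $\Theta(T)$.*

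*Proof.* (1) Proceed in rounds with $H=1,2,4,\ldots$. In a round, enumerate the $O(H^{h_i})$ candidate names of length at most $h_i$ with times at most $H$. Run each $\eta$-machine for at most $H$ steps, reusing the same memory, and report $\mathsf{error}$ if one fails. If none fails, run the skeleton for at most $H$ steps and report its outcome if it ends. In all these runs, test the argument constraint before calling a primitive, and stop the run if it is stuck.

Let $t$ be the length of the ledger machine's run. By Lemmas 2 and 4, a round with $H<t$ reports nothing, and the first round with $H\ge t$ reports the correct outcome. If $t$ is infinite, the procedure diverges.

By Lemma 3, a round takes time $O(H^{h_i+1})$. The total is $O(t^{h_i+1})$, and $t\le T$. Every run follows a prefix of the skeleton's run, so it makes only permitted calls and uses space $O(S)$. The enumeration needs $O(1)$ further word cells.

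(2) Whenever a ledger holds more than $b(\kappa)$ instances of a template $\kappa$, take $b(\kappa)+1$ of them and discard one given by Lemma 6. Which one to discard is a function of boundedly many constants, so finitely many tests suffice. Each step combines boundedly many bounded ledgers, so pruning costs $O(1)$ per step. Lemma 5 gives correctness, and Lemmas 2 and 3 give the bounds.

In both cases Lemma 1 identifies the outcome with that of $N_i$. For the last claim, Theorem 1 shows that neither program fails and that their outcomes agree. Each implementation then executes the whole run of the skeleton, and Lemma 3 gives the matching lower bounds. ∎

## 4 Limits of the Guarantee

We show that the hypothesis of Theorem 2(2) is needed. Let $\varphi(\tilde z;\tilde y)$ have infinite index, with $\tilde y=y_1,\ldots,y_q$. Both tuples are nonempty, since otherwise the index is at most $1$. Put

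$$
\sigma=B_1\to\cdots\to B_q\to\mathsf{int},\qquad
\sigma_\varphi=y_1{:}B_1\to\cdots\to y_q{:}\{y_q:B_q\mid\varphi\}\to\mathsf{int}.
$$

Let $M_\varphi$ be the following program. Here `size` is an input primitive, `inZ` and `inY` are tuples of input primitives, `zs` stands for $\tilde z$, and all primitive functions have unrefined types.

```
let n = size 0 in
let rec loop (i : int) (f : σ) =
  if i > n then 0 else
  let zs = inZ i in let us = inY i in
  let _ = f us in
  loop (i + 1) ((f : σ_φ) : σ)
in loop 1 (fun y1 ... yq -> 0)
```

As $\varphi$ is satisfiable, this program has a translation $N_\varphi$ in which the cast from $\sigma_\varphi$ to $\sigma$ asserts $\varphi$ and every other assertion is $\mathsf{true}$. Its skeleton has $T=\Theta(n)$ and $S=O(1)$.

Given a co-matching of order $k$ and $\xi\in\{1,\ldots,k\}^n$, let `inZ j` return $\tilde a_{\xi_j}$ and `inY j` return $\tilde b_{\xi_j}$. Iteration $l$ checks $\varphi(\tilde a_{\xi_j};\tilde b_{\xi_l})$ for all $j<l$. So $N_\varphi$ ends in $\mathsf{error}$ exactly when two entries of $\xi$ are equal.

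The next lemma adapts the Ramsey argument of Moran, Snir and Manber [13]. It replaces the content of each data cell by a *tag*. A tag is either a constant from a set $F_n$, or a pair $(g,j)$ denoting the value at $j$ of a primitive $g$ among `inZ` and `inY`. A *symbolic state* consists of the instruction counter, the word cells and the tags.

**Lemma 7.** *For each implementation of $N_\varphi$ there is a constant $r$ with the following property. For every $n$, there are a co-matching of order $2n$, a set $F_n$ of $O(n)$ constants, and a tagging of the runs on all $\xi\in\{1,\ldots,2n\}^n$, such that:*

- *the next symbolic state is determined by the current one and the relative order of at most $r$ entries $\xi_j$, whose positions are determined by the current symbolic state and occur in its tags;*
- *a tag $(g,j)$ arises only by copying or by calling $g$ at $j$.*

The proof is in Appendix A.2.

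We also use a theorem of Yao [16]. A comparison branching program is an acyclic graph whose inner nodes compare two inputs and branch on $<$, $=$ or $>$. If it decides whether $n$ elements of a linear order are distinct, then its length times the logarithm of its number of nodes is at least $n^{2-o(1)}$.

**Theorem 3.** *Let $\varphi(\tilde z;\tilde y)$ have infinite index. Suppose an implementation of $N_\varphi$ uses time at most $t(n)$ and space at most $m(n)$ on all inputs with $n$ iterations. Then $t(n)\,m(n)\ge n^{2-o(1)}$. If it is online, then $m(n)\ge n-1$.*

*Proof.* We may assume $t(n)\le n^2$ for the first claim. Words are then bounded by $n^{O(1)}$, so there are $n^{O(m(n))}$ symbolic states. Take as nodes the pairs of a time and a symbolic state that occur on the inputs of Lemma 7. Implement each transition by at most $r^2$ comparisons, and send unused edges to an arbitrary sink.

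Every $n$-tuple from a linear order has the order pattern of one of these inputs. We thus have a comparison branching program for element distinctness, of length $O(t(n))$ and with $n^{O(m(n))}$ nodes. Yao's theorem gives $t(n)\,m(n)\log n\ge n^{2-o(1)}$, as required.

For the second claim, let $n\ge2$ and $\xi_j=2j$ for $j<n$. The outcome depends on $\xi_n$, so the implementation eventually reads position $n$. Consider its state just before it first does so, which is independent of $\xi_n$.

Suppose some position $j<n$ occurs in no tag. Since the implementation is online, $j$ never occurs in a tag again. The choices $\xi_n=2j$ and $\xi_n=2j+1$ compare in the same way with all entries other than $\xi_j$, so they give the same symbolic run. But only the first should end in $\mathsf{error}$. Hence all $n-1$ positions occur in tags. ∎

When $q=1$, the height of $N_\varphi$ is $1$, and replay takes time $O(n^2)$ and space $O(1)$. In that case Theorem 2(1) is optimal up to a factor $n^{o(1)}$.

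Call a predicate *narrow* if every split of its variables has finite index.

**Corollary 1.** *Let $\Psi$ be a set of predicates. Consider the translated programs whose assertions are $\mathsf{true}$ or members of $\Psi$ with variables substituted for variables. All these programs have implementations with time $O(T)$ and space $O(S)$ if and only if every member of $\Psi$ is narrow.*

*Proof.* Renaming, identifying or adding variables preserves narrowness, since a co-matching for the new predicate gives one for a split of the old. Apply Theorem 2(2) in one direction and Theorem 3 in the other. ∎

*Remark.* For $\neg(z=y)$, an obstruction remains even if constants are not indivisible. Ajtai [1] considers deterministic machines with $n$ read-only registers of $c\log n$ bits, for a suitable constant $c$. He shows that for every $k$ there is $\varepsilon>0$ such that, for large $n$, element distinctness cannot be decided with $kn$ input accesses and $\varepsilon n$ bits of working memory. Taking `inZ` equal to `inY`, no such machine runs $N_\varphi$ in linear time with $o(n)$ bits.

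## 5 Tensor Shape Predicates

Lemma 6 shows that a redundant obligation exists, but does not say how to find it. We now give an algorithm for a fragment of the GraTen predicates.

### 5.1 Pruning by Linear Algebra

Sizes and shapes in [9] are built from integer arithmetic, list operations, and the functions `reshape`, `broadcast` and `matmul`. We give these their usual meanings. Division rounds down, and an atom with an undefined subterm is false. We assume a *rank bound* $R$: all list values and tensor shapes held in variables have length at most $R$.

The *positive fragment* is the closure under $\land$ and $\lor$ of the following predicates.

- All predicates with at most one free variable.
- Equalities of sizes, equalities of shapes and `broadcastable` atoms that do not contain `reshape` and that divide only by nonzero literals.

It can express broadcasting, matrix multiplication, transposition, concatenation of two tensors, and convolution with a literal stride. It also expresses the condition for reshaping without the wildcard $-1$, as an equality of products.

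A *linear representation* of dimension $D$ of a split consists of computable maps $U$ and $W$ to sets of boundedly many vectors in $\mathbb Q^D$. We require that $\varphi(\tilde a;\tilde b)$ holds exactly when every vector of $U(\tilde a)$ is orthogonal to every vector of $W(\tilde b)$.

**Lemma 8.** *Under a rank bound, every split of a predicate in the positive fragment has a linear representation, which can be evaluated with boundedly many arithmetic operations.*

The proof is in Appendix A.3.

**Theorem 4.** *Under a rank bound, every predicate in the positive fragment is narrow. A translated program whose assertions lie in this fragment has an online implementation with time $O(T)$ and space $O(S)$, whose pruning tests take boundedly many arithmetic operations.*

*Proof.* Let $\kappa$ be a template whose leaves $\pi$ have representations $(U_\pi,W_\pi)$ of total dimension $D$. Associate with an instance $\tilde a$ the subspace

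$$X(\tilde a)=\bigoplus_\pi\operatorname{span}U_\pi(\tilde a)\subseteq\mathbb Q^D .$$

Among $D+1$ instances, some $X(\tilde a_j)$ lies in $\sum_{i<j}X(\tilde a_i)$, since the dimension cannot increase $D+1$ times. Gaussian elimination finds such a $j$.

Fix a leaf $\pi$ and a tuple $\tilde b$ that satisfies its predicate for all $\tilde a_i$ with $i<j$. Then $W_\pi(\tilde b)$ is orthogonal to all these $U_\pi(\tilde a_i)$, and hence to $U_\pi(\tilde a_j)$. So every violation of instance $j$ is a violation of an earlier instance. We use this rule in place of Lemma 6 in the proof of Theorem 2(2).

The same argument for a single split shows that its index is at most its dimension. ∎

Each restriction excludes a predicate to which Theorem 3 applies.

**Proposition 1.** *The following splits have infinite index.*

1. *Negation: $\neg(z=y)$, split as $(z;y)$.*
2. *Division by a variable: $(x+p)/s=y$, split as $(p,s;x,y)$.*
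3. *Wildcard reshaping: $\mathsf{reshapeable}([y],[z;-1])$, split as $(z;y)$.*
4. *No rank bound: $\mathsf{nth}(z,y)=1$, split as $(z;y)$.*

*Proof.* We give co-matchings of each order $k$.

1. Take $a_i=b_i=i$.
2. Take $(p_i,s_i)=(i^2-1,\ k^2+2i)$ and $(x_j,y_j)=(k^2j+j^2,\ j)$. Then $x_j+p_i-s_iy_j=(i-j)^2-1$, which lies in $[0,s_i)$ exactly when $i\ne j$.
3. For positive integers, the predicate says that $z$ divides $y$. Take distinct primes $a_i$ and $b_j=\prod_{i\ne j}a_i$.
4. Take $a_i=i-1$, and let $b_j$ be the list of $k$ ones with its $j$-th entry replaced by $2$. ∎

### 5.2 Discussions

**Cost of Constants.** Our model charges one cell for a constant. Predicates inspect a tensor only through its shape, so a tensor kept solely for a check can be replaced by its shape. We do not bound the bit length of integers. Theorem 3 uses very large inputs, and the remark in Section 4 is our only lower bound for small ones. The constant factor in Theorem 4 can be exponential or worse in the rank bound and the size of the predicates.

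**Scope.** Replay relies on the purity of the language and on inputs that can be read again. Pruning does not reread inputs, but outside the positive fragment we do not claim that its tests are computable. Both methods preserve whether an error occurs, which is all that the semantics of [9] observes. They need not identify the first assertion to fail. We have not implemented either method.

## 6 Related Work

**Static and Dynamic Checking of Shapes and Refinements.** The language, the translation and Theorem 1 are due to Hattori, Kobayashi and Sato [9]. Their system builds on hybrid type checking [11] and is close to gradual refinement types [12]. The guarantees in [9, 12] concern typing and behavior, and do not bound the cost of checks. Suwa and Igarashi [15] use staging to evaluate shape assertions at compile time, once concrete shapes are supplied. We instead bound the cost of checks that remain at run time.

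**Space-Efficient Casts and Contracts.** Merging casts on function values and stack frames is due to Herman, Tomb and Flanagan [10], and the ledger machine follows that idea. Bañados Schwerter et al. [2] give conditions for space efficiency in evidence-based gradual languages. Feltey et al. [6] implement the merging of contracts in Racket.

The closest work is Greenberg's. He proves space efficiency for non-dependent manifest contracts [7], where sets of pending types already appear. He then treats dependent latent contracts through an implication relation between pairs of predicates, and leaves their space bounds to be established case by case [8]. Theorem 2 and Corollary 1 give a general bound and an exact criterion for the dependent casts of [9]. His calculus also has blame labels and predicates that run arbitrary code, which our results do not cover.

**Combinatorial Tools.** We take the co-matching index from Fabiański, Pilipczuk, Siebertz and Toruńczyk [5], who relate it to a Helly property and use it in graph algorithms. Lemma 6 is a form of that relationship. The identities in Lemma 5 are language derivatives in the sense of Brzozowski [3]. Trading time for space by recomputation, and bounding set systems by dimension, are standard techniques. The hardness of element distinctness is due to Yao [16] and Ajtai [1], and the reduction of bounded-arity tests to comparisons to Moran, Snir and Manber [13].

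## 7 Conclusion and Future Work

We strengthened the gradual guarantee of [9] with cost bounds, for first-order primitives and indivisible constants. With repeated reading of inputs, dependent casts need cost only a constant factor in space. For a set of predicates, constant factors in both time and space are always attainable exactly when the predicates are narrow. At bounded rank, the positive shape predicates are narrow and admit effective pruning.

Several questions remain.

- Is the exponent $h+1$ of replay optimal for $h\ge2$?
- Which condition replaces finite index when the first failing assertion must be reported?
- Is narrowness decidable for larger fragments, such as linear integer arithmetic?

## A Remaining Proofs

### A.1 Adequacy of the Ledger Machine

*Proof of Lemma 1.* Whether $L\cdot c$ fails does not depend on the order or multiplicity of obligations. We may therefore treat ledgers as lists, with the innermost cast first. Then $K'$ is $\tilde\kappa\rho$ followed by $K$, and $L\cdot(u,L')$ has the list $L'$ followed by $L$. In R6, $\mathrm{cod}(L,w)$ precedes $K$, and $\mathrm{dom}(L)$ is listed in the reverse order of $L$.

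We read states back as target terms. For $\kappa=x{:}\kappa_1\to\kappa_2$, let

$$\mathrm{wrap}_\kappa(v)=\lambda x.\ \mathsf{let}\ y=[\![\kappa_1]\!]\,x\ \mathsf{in}\ \mathsf{let}\ z=v\,y\ \mathsf{in}\ [\![\kappa_2]\!]\,z .$$

For $L=\kappa^1,\ldots,\kappa^j$, put $E_L=E_{\kappa^j}[\cdots E_{\kappa^1}[\square]\cdots]$. The read-back is defined as follows.

- A closure is read by substituting its environment.
- The value $(u,L)$ is read as $\mathrm{wrap}_{\kappa^j}(\cdots\mathrm{wrap}_{\kappa^1}(u)\cdots)$.
- A labeled term $\langle\tilde\kappa\rangle Q$ is read as $E_{\tilde\kappa}[Q]$, except that the cast argument $\langle\kappa\rangle x$ of an application is read as $[\![\kappa]\!]\,x$.
- The frames $(x.P,\rho,K)$ and $(w,K)$ are read as $E_K[\mathsf{let}\ x=\square\ \mathsf{in}\ P\rho]$ and $E_K[\square\,w]$. Their composition along $\Sigma$ is an evaluation context $C_\Sigma$.
- The states $(P,\rho,K,\Sigma)$ and $(w,\Sigma)$ are read as $C_\Sigma[E_K[P\rho]]$ and $C_\Sigma[w]$.

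The initial state reads back as the translated term. Below we leave the read-back implicit, and a reduction to a failing check means a reduction to $\mathsf{error}$.

By the definition of $[\![\kappa]\!]$, we have $[\![\kappa]\!]\,w\longrightarrow^*\{\kappa\}\cdot w$. Induction on $K$ gives

$$E_K[w]\longrightarrow^*K\cdot w.\tag{1}$$

For $\kappa=x{:}\kappa_1\to\kappa_2$, we also have

$$\mathrm{wrap}_\kappa(v)\,w\longrightarrow^*E_{[w^\circ/x]\kappa_2}[\,v\,(\{\kappa_1\}\cdot w)\,].$$

This uses that a function variable cannot occur in $\kappa_2$. A successful cast does not change $w^\circ$, so induction on $L$ gives

$$(u,L)\,w\longrightarrow^*E_{\mathrm{cod}(L,w)}[\,u\,(\mathrm{dom}(L)\cdot w)\,].\tag{2}$$

Rules R2 and R3 leave the read-back unchanged. Rule R1 is matched by zero or more reductions, by (1) and the fact preceding it. Rules R4 and R5 are each matched by one reduction. Rule R6 is matched by (2) followed by the application of $u$. A failing step is matched by a reduction to $\mathsf{error}$, and a stuck step by a reduction to a stuck primitive call.

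An infinite run uses R4–R6 infinitely often, because R2 and R3 shrink the current term and R1 can be followed only by R5 or R6. It therefore yields an infinite reduction. Since target reduction is deterministic, the outcomes coincide. ∎

### A.2 Reduction to Comparisons

*Proof of Lemma 7.* Let $r\ge1$ bound the arities of the tests. Let $F_n$ contain the constants that the implementation can load, together with the operands of all the skeleton's primitive calls and the results of its calls other than those of `inZ` and `inY`. This set has size $O(n)$. It is independent of $\xi$, because the skeleton never inspects the results of `inZ` and `inY`. For the analysis, add a unary test "equals $c$" for each $c\in F_n$.

Take a co-matching of order $k$. Color each subset $\{i_1<\cdots<i_r\}$ of its indices by the table of results of all tests. The arguments in this table range over $F_n$ and the components of $\tilde a_{i_1},\tilde b_{i_1},\ldots,\tilde a_{i_r},\tilde b_{i_r}$, the latter identified by position. The number of colors does not depend on $k$.

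For large $k$, Ramsey's theorem gives a homogeneous set of size $2n+r$. Keep its first $2n$ elements and renumber them in order. Any set of at most $r$ of these can be padded to size $r$ with larger elements of the homogeneous set. So the result of a test depends only on the members of $F_n$ used, the components used, and the order pattern of their indices.

Apply this to the added unary tests. For each primitive $g$ among `inZ` and `inY`, either all its values on our inputs equal one member of $F_n$, or none lies in $F_n$. In the first case, tag its results by that member. In the second, tag its result at $j$ by $(g,j)$. Tag loaded constants and the results of other calls by themselves, and let copying preserve tags.

A cell whose content lies in $F_n$ now has that content as its tag. This applies to the operands of every permitted primitive call, so the tag of the result is determined by the symbolic state. The same holds for the effects of loading, copying and word operations. Finally, the result of a test is determined by the tags of its at most $r$ operands and the relative order of the entries $\xi_j$ they mention. ∎

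### A.3 Linear Representations

*Proof of Lemma 8.* The *coordinates* of an integer variable consist of its value. Those of a list or tensor variable are the $R$ entries of the list or shape, with missing entries read as $0$. A *guard* is a combination, by $\land$ and $\lor$, of single-variable conditions and polynomial equations over $\mathbb Q$ in the coordinates. The single-variable conditions we use are predicates and congruences on coordinates. Under the rank bound, each takes boundedly many operations to evaluate.

We first show that every split of a guard has a linear representation.

- A condition on a variable of $\tilde z$ has dimension $1$. Take $W=\{1\}$, and $U=\{0\}$ or $U=\{1\}$ according as the condition is true or false. The case of $\tilde y$ is symmetric.
- A polynomial equation can be written $\sum_{i=1}^Dp_i(\tilde z)\,q_i(\tilde y)=0$. Take $U=\{(p_i)_i\}$ and $W=\{(q_i)_i\}$.
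- For a conjunction, embed the two representations in complementary blocks of coordinates and take unions.
- For a disjunction, take $U=\{u_1\otimes u_2\mid u_1\in U_1,\ u_2\in U_2\}$, and likewise for $W$. The inner products are $\langle u_1,w_1\rangle\langle u_2,w_2\rangle$. They all vanish exactly when all first factors vanish or all second factors vanish.

It remains to turn the atoms of the fragment into guards. We claim that each permitted size or shape expression $e$ has finitely many *cases* $(\gamma,e')$. Here $\gamma$ is a guard and $e'$ is a polynomial or an explicit list of polynomials. The expression $e$ is defined exactly when some $\gamma$ holds, and equals $e'$ whenever the corresponding $\gamma$ holds. Cases may overlap.

We argue by induction on $e$, first choosing a case for each immediate subexpression and conjoining their guards.

- Literals and integer variables have one case. A list variable or tensor shape has one case for each length up to $R$.
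- Negation of sizes, addition, multiplication, list formation, `cons`, `append`, `head`, `last`, `tail`, `init`, `len` and `prod` act directly on polynomials and explicit lists. Undefined cases are removed.
- For `nth`, `insertAt`, `dropAt` and `swap`, an explicit list admits finitely many index values. Each gives a case, guarded by equations on the indices.
- For `broadcast`, each aligned pair of entries $p,q$ gives three cases: $p=q$ with result $p$, $p=1$ with result $q$, and $q=1$ with result $p$. For `matmul`, broadcast the batch dimensions and add the equation between the contracted dimensions.
- Consider $p/c$ with $c$ a nonzero literal. Choose an integer $d>0$ such that $dp$ has integer coefficients, and take one case for each assignment of residues modulo $d|c|$ to the coordinates. These residues determine $dp$ modulo $d|c|$. Since $p$ is an integer under the guard, they determine the remainder $\delta$ of $p$ on division by $c$. The quotient is the polynomial $(p-\delta)/c$.

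This proves the claim. An equality is now a disjunction, over pairs of cases, of their guards together with componentwise equations. Pairs of lists of different lengths are omitted. A `broadcastable` atom says that the corresponding `broadcast` is defined, so it is the disjunction of the guards of its cases. Every predicate in the positive fragment is therefore equivalent to a guard. ∎
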